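# Fitting Regression Models to Left-Truncated and Right-Censored Data: A Computational Threshold at $n^{2/3}$ Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with an unknown error distribution can be fitted to left-truncated and right-censored data by maximizing a sieve likelihood. The objective is not concave, and in practice it is searched from random starting values. We ask when a polynomial-time method can be guaranteed to succeed. Let $n$ subjects be followed for a time $n^{-\nu}$, so that about $n^{1-\nu}$ events occur, where $n$ is at least a large polynomial in the numbers of covariates and knots. Statistically, every $\nu<1$ is enough. If the error hazard is monotone, every $\nu<1$ is also enough computationally. If it is not monotone and its critical points are nondegenerate, then, unless NP = RP, polynomial-time fitting is possible exactly when $\nu<1/3$. Our algorithms do not know the hazard, whereas the lower bound holds even when it is known.

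**Keywords:** accelerated failure time model, bundled parameters, delayed entry, log-rank statistic, NP-hardness

## 1 Introduction

Cohort studies of aging recruit people who are still free of a disease and follow them for a limited time. The onset age is left-truncated, because those with earlier onset never enroll. It is also right-censored, because follow-up ends. Each participant therefore reveals the hazard only over a window of ages, and when the window is short, few participants have an event.

Let $Y^*$ be a known increasing transformation of the event time, and let $T$ and $C$ be the entry and censoring times on the same scale. For a subject with $Y^*>T$ we observe $T$, the covariates $X$, $Y=\min(Y^*,C)$ and $\Delta=1(Y^*\le C)$. The accelerated failure time model is
$$Y^*=X^{\mathsf T}\beta_0+e, \tag{1}$$
where $\beta_0\in\mathbb R^d$, and $e$ is independent of $(X,T,C)$ with unknown hazard $\lambda_0$.

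With censoring alone, the Gehan rank estimator solves a linear program whatever the error distribution (Fygenson and Ritov, 1994; Jin et al., 2003). Under truncation, rank methods were developed by Bhattacharya et al. (1983) and Lai and Ying (1991), and Honoré and Powell (1994) used log-concave errors for identification. Matthews and Nan (2025), extending Ding and Nan (2011), proposed a spline sieve likelihood. They search it from ten random starting values, and report that about 80–95% of the starts end near the truth. Can such a search be replaced by one with a guarantee?

Polynomial-time algorithms are known for truncated regression with Gaussian errors (Daskalakis et al., 2019; Kouridakis et al., 2026). Zilberstein et al. (2026) give one for a truncated Cox model with known baseline hazard. Single-index models with a monotone link can be fitted by the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011). For other links there are computational lower bounds under Gaussian designs (Song et al., 2021; Damian et al., 2024). Resolving two-fold ambiguities in linear measurements is NP-hard for general designs (Fickus et al., 2014; Yi et al., 2014).

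We show that for model (1) the answer depends on the shape of the hazard and the length $h$ of follow-up. Two subjects on opposite sides of a turning point of the hazard can have the same event probability. They then differ only in whether events tend to fall early or late in the window, which carries information of order $h^3$ per subject. We prove that this information is not needed statistically but is both necessary and sufficient computationally. The result for monotone hazards adapts the Isotron argument. The main contribution is the matching pair of bounds for non-monotone hazards.

## 2 Sieve Likelihood Approach

Write $\tau_\beta=T-X^{\mathsf T}\beta$ and $\tau_0=\tau_{\beta_0}$. The law $Q$ of $(X,T)$ among enrolled subjects is left unrestricted. Given $(X,T)$, the hazard at time $t$ after entry is $\lambda_0(\tau_0+t)$, and follow-up ends at $C=T+h$. For $n$ independent subjects, the sieve log-likelihood of Matthews and Nan (2025) is
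$$\ell_n(\beta,\gamma)=\sum_{i=1}^n\Big[\Delta_i\,g_\gamma(Y_i-X_i^{\mathsf T}\beta)-\int_{\tau_{\beta,i}}^{Y_i-X_i^{\mathsf T}\beta}e^{g_\gamma(s)}ds\Big],\qquad g_\gamma=\sum_k\gamma_kB_k, \tag{2}$$
where the $B_k$ are B-splines. We put the knots at the multiples of $w=1/K$, for an integer $K\ge2$. We restrict the parameters to $|\beta|\le1$ and $|\gamma_k|\le\log L$, where $|\cdot|$ is the Euclidean norm and $L\ge1$ is a constant.

When $h$ is much smaller than $w$, it is enough to use step functions and to evaluate the hazard at entry. Call $[kw,(k+1)w)$ *cell* $k$, and let $k(s)=\lfloor Ks\rfloor$. The resulting profile log-likelihood, rescaled, is
$$pl_n(\beta)=\max_\gamma\frac1n\sum_{i=1}^n\Big[\frac{\Delta_i}{h}\gamma_{k(\tau_{\beta,i})}-\exp\{\gamma_{k(\tau_{\beta,i})}\}\Big]. \tag{3}$$
The maximizing $e^{\gamma_k}$ is the event rate in cell $k$, clipped to $[1/L,L]$. Appendix A shows that the loss in the population version of (3) is comparable to
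$$D(\beta)=E\big[\operatorname{Var}\{\lambda_0(\tau_0)\mid k(\tau_\beta)\}\big]. \tag{4}$$
At the true parameter, $D(\beta_0)=O(w^2)$ is the approximation error of the sieve. We say that $\beta$ **fits the sieve** if $|\beta|\le 1$ and $D(\beta)\le Aw^2$, for a constant $A$.

Our search uses two statistics, one for the occurrence of an event and one for its timing:
$$V_0=\frac{\Delta}{h},\qquad V_1=\frac{12\,\Delta\,(Y-T-h/2)}{h^3}.$$
Up to $O(h)$, their conditional means are $\psi_0(\tau_0)$ and $\psi_1(\tau_0)$, where $\psi_0=\lambda_0$ and $\psi_1=\dot\lambda_0-\lambda_0^2$.

Put $\sigma=1/(320L^4)$. A *configuration* consists of a pilot vector $\tilde\beta$ and a label from $\{\pm V_0,\pm V_1\}$ for each *block* $[l\sigma,(l+1)\sigma)$. Each cell takes the label of the block containing its left endpoint. At a given $\beta$, a subject is *near* if $|X^{\mathsf T}(\beta-\tilde\beta)|\le2\sigma$, and *far* otherwise. For a batch of $m$ subjects define
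$$U(\beta)=\frac1m\sum_{i\text{ near}}(X_i-\bar X_i)V^{(i)}+\frac1m\sum_{i\text{ far}}\operatorname{sign}\{X_i^{\mathsf T}(\beta-\tilde\beta)\}X_i. \tag{5}$$
Here $V^{(i)}$ is subject $i$'s value of the statistic labeling cell $k(\tau_{\beta,i})$, and $\bar X_i$ is the mean covariate of the batch's near subjects in that cell. The first sum is a grouped log-rank statistic. A *run* starts at $\beta^{(1)}=0$ and iterates
$$\beta^{(j+1)}=\Pi\{\beta^{(j)}-w^2U_j(\beta^{(j)})\},\qquad j=1,\dots,K^4, \tag{6}$$
with a fresh batch at each step, where $\Pi$ is projection onto the unit ball.

Split the sample into thirds. The first supplies pilots and the second supplies batches, which all runs share. The estimator is the iterate, among all runs, that maximizes (3) on the last third. There are two versions.

- The **simple search** has $m=\lceil K/h\rceil$ and declares every subject near. It makes two runs, with all labels $V_0$ or all labels $-V_0$.
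- The **full search** has $m=\lceil h^{-3}\rceil$. It tries every labeling of the boundedly many relevant blocks. It also tries every pilot equal to $\sigma$ times a sum of at most $\sigma^{-2}$ terms $\pm X_i$, $i\le N_0$, where $N_0$ is a large constant times $K^3$.

## 3 Main Results

Fix an interval $[a,b]$. We use the following conditions.

(A.1) $|\beta_0|\le1$ and $|X|\le1$ almost surely.

(A.2) $C=T+h$ with $0<h\le w^2$, and $a\le\tau_0\le b-h$ almost surely.

(A.3) On $[a,b]$, $1/L\le\lambda_0\le L$, and $\lambda_0,\dot\lambda_0,\ddot\lambda_0$ are $L$-Lipschitz.

(A.4) On $[a,b]$, $|\dot\lambda_0|+|\ddot\lambda_0|\ge1/L$.

The bound on $h$ in (A.2) can always be arranged by censoring earlier. Condition (A.3) is the smoothness assumed by Matthews and Nan (2025) with $p=3$. Condition (A.4) allows turning points but makes them nondegenerate. Nothing else is required of the design. In Theorems 1–3, $A$ and $M$ are sufficiently large constants depending only on $L,a,b$.

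The first theorem disregards computation. It shows that the number of events, which is of order $nh$, is what matters statistically.

**Theorem 1.** *Suppose (A.1)–(A.3) hold and $nh\ge MK^4(K+d\log K)$. Then the maximizer of (3) over a $w$-net of the unit ball with at most $(3K)^d$ points fits the sieve with probability at least $0.9$.*

For a monotone hazard, the exponential search is unnecessary.

**Theorem 2.** *Suppose (A.1)–(A.3) hold, $\lambda_0$ is monotone on $[a,b]$, and $nh\ge MK^5$. Then the simple search fits the sieve with probability at least $0.9$, in $O(ndK^4)$ operations.*

For other hazards we obtain the same conclusion once event timing is informative.

**Theorem 3.** *Suppose (A.1)–(A.4) hold and $nh^3\ge MK^4$. Then the full search fits the sieve with probability at least $0.9$, in $O(ndK^M)$ operations.*

The proof uses the fact that, near every point, one of $\pm\psi_0,\pm\psi_1$ is strongly increasing. A pilot locates almost all residuals well enough to choose among them.

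**Remark 1.** Suppose $\beta_0$ is identified in the sense that $E[\operatorname{Var}\{\lambda_0(\tau_0)\mid\tau_\beta\}]\ge\kappa|\beta-\beta_0|^2$ on the unit ball. The left side is at most $D(\beta)$, so every fit is within $w(A/\kappa)^{1/2}$ of $\beta_0$. For a fixed follow-up length, censor at $K^{-2}$ and take $K\asymp n^{1/10}$. Theorem 3 then gives, in polynomial time and with probability at least $0.9$, a starting value within $O(\kappa^{-1/2}n^{-1/10})$ of $\beta_0$.

We next show that $nh^3$ cannot be replaced by $nh$. Call $\lambda_0$ *computable* if it can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. Algorithms may be randomized, and read polynomially many digits of the data.

**Theorem 4.** *Fix a computable $\lambda_0$ satisfying (A.3), with $\dot\lambda_0(z_*)=0\ne\ddot\lambda_0(z_*)$ at some $z_*\in(a,b)$. Let $K=d^4$. Let $n$ and $1/h$ be polynomially bounded, polynomial-time computable functions of $d$, with $h\le K^{-2}$ and*
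$$nh^3\le d. \tag{7}$$
*There is a family of pairs $(Q,\beta_0)$ satisfying (A.1)–(A.2) with the following properties.*

*(a) For each fixed $A$, every $\beta$ that fits the sieve satisfies $|\beta-\beta_0|=O(1/d)$.*

*(b) Unless NP = RP, no polynomial-time algorithm achieves $|\hat\beta-\beta_0|\le1/4$ with probability at least $0.6$ throughout the family, even when given $Q$ and $\lambda_0$.*

*(c) If only $(X,T,\Delta)$ is recorded, (b) holds without condition (7).*

Condition (7) allows $nh$ to be any polynomial in $d$. When it is a large one, Theorem 1 and part (a) show that the sieve estimator is accurate on this family, while part (b) excludes every efficient substitute. The proof encodes each unknown bit as a choice between the two sides of $z_*$. It also applies to the original objective (2).

**Theorem 5.** *Let $\lambda_0$ be as in Theorem 4, with $K=d^4$, $n=d^{33}$ and $h=n^{-1/3}$. Use B-splines of any fixed positive degree. Unless NP = RP, no polynomial-time algorithm maximizes (2) to within $nhw^2$, with probability at least $2/3$, for data from every pair in that family.*

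In particular, no polynomial number of random restarts suffices in general. Together the theorems determine the critical exponent.

**Corollary 1.** *Fix a computable $\lambda_0$ satisfying (A.3)–(A.4) and a rational $\nu\in(0,1)$, and let $h=n^{-\nu}$. Call the problem solvable if, for some $A$ and $p$, an estimator fits the sieve with probability at least $0.9$ whenever $n\ge(dK)^p$ and (A.1)–(A.2) hold. The problem is always solvable. If NP $\ne$ RP, it is solvable in polynomial time if and only if $\lambda_0$ is monotone on $[a,b]$ or $\nu<1/3$.*

The positive statements follow from Theorems 1–3 by taking $p$ large. A non-monotone hazard has an interior critical point, which is nondegenerate by (A.4). If $\nu\ge1/3$ then $nh^3\le1$, so Theorem 4(a) and (b) apply with $n$ a large power of $d$.

## 4 Examples

The normal and extreme value errors simulated by Matthews and Nan (2025) have increasing hazards, so Theorem 2 applies on compact intervals. Their mixture $0.5N(0,1)+0.5N(0,3^2)$ does not: its hazard is approximately $0.53$, $0.70$ and $0.53$ at $0$, $1$ and $3$.

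The log-logistic hazard $\lambda_0(s)=2s/(1+s^2)$ on $[1/2,2]$ has a single critical point, with $\ddot\lambda_0(1)=-1$. Corollary 1 places its threshold at $n^{2/3}$ events. If disease status is ascertained only at one follow-up visit, Theorem 4(c) shows that no polynomial number of events guarantees efficient fitting.

Truncation is what creates the ambiguity. Without it, the event probability is the error distribution function at $C-X^{\mathsf T}\beta_0$, which is monotone for every error law. With it, the event probability is approximately $h\lambda_0(\tau_0)$.

## 5 Discussion

Under short follow-up, event indicators suffice to fit the sieve statistically. For a non-monotone hazard, polynomial-time fitting needs the event times as well, and these become useful at about $n^{2/3}$ events.

The exponent $2/3$ is sharp, but the powers of $K$ have not been optimized. The running time in Theorem 3 has a large exponent depending on $L$, so the full search is an existence result rather than a practical method. The lower bound is worst-case over designs, and in the hard designs many subjects have entry times determined by their covariates. We have not settled the case in which the conditional density of $T$ given $X$ is bounded by a fixed constant.

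## Appendix

Positive constants $c$, and those implied by $O$, $\lesssim$ and $\gtrsim$, depend only on $L,a,b$. In Appendix C they may also depend on $\lambda_0$ and the spline degree. For $|\beta|\le1$ we have $\tau_\beta\in[a-2,b+2]$, so only $O(K)$ cells occur.

### A Sieve Likelihood

**Lemma 1.** *For $q=0,1$, $E(V_q\mid X,T)=\psi_q(\tau_0)+O(h)$ and $E(V_q^2\mid X,T)\lesssim h^{-(2q+1)}$.*

*Proof.* Given $\tau_0=z$, the time from entry to the event has density $f(t)=\lambda_0(z+t)S_z(t)$ on $[0,h]$, where
$$S_z(t)=\exp\Big\{-\int_0^t\lambda_0(z+s)ds\Big\}=1+O(h).$$
This gives the mean of $V_0$. Since $\dot f(t)=\psi_1(z+t)S_z(t)$, integration by parts gives
$$\frac{12}{h^3}\int_0^h(t-h/2)f(t)\,dt=\frac6{h^3}\int_0^ht(h-t)\dot f(t)\,dt=\psi_1(z)+O(h).$$
The second moment bounds follow from $\operatorname{pr}(\Delta=1\mid X,T)\le Lh$. ∎

**Lemma 2.** *Fix $N$ points in the unit ball, and let $\hat\beta$ maximize (3) among them. If $nh$ exceeds a large constant times $K^4(K+\log N)$, then with probability at least $0.99$,*
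$$D(\hat\beta)\le L^2\min D+O(w^2),$$
*where the minimum is over the $N$ points.*

*Proof.* Let $P_n$ and $P$ be the empirical and true laws. For a fixed $\beta$,
$$\sum_k\big|(P_n-P)\{V_0\,1(k(\tau_\beta)=k)\}\big|=\max_{s}\,(P_n-P)\{V_0\,s_{k(\tau_\beta)}\},$$
where $s$ runs over $2^{O(K)}$ sign vectors. We have $|V_0|\le1/h$ and $EV_0^2\le L/h$. By Bernstein's inequality, each term in the maximum exceeds $w^2$ with probability at most $\exp(-cnhw^4)$. The same bound holds with $1$ in place of $V_0$.

A union bound, Lemma 1 and $h\le w^2$ now show that, with probability at least $0.99$, at all $N$ points $pl_n(\beta)$ is within $O(w^2)$ of
$$pl(\beta)=\max_\gamma E\big[\lambda_0(\tau_0)\gamma_{k(\tau_\beta)}-\exp\{\gamma_{k(\tau_\beta)}\}\big]=E\,\phi(\bar\lambda).$$
Here $\phi(x)=x\log x-x$ and $\bar\lambda=E\{\lambda_0(\tau_0)\mid k(\tau_\beta)\}$. Since $1/L\le\ddot\phi\le L$ on $[1/L,L]$,
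$$\frac{D(\beta)}{2L}\le E\,\phi\{\lambda_0(\tau_0)\}-pl(\beta)\le\frac{LD(\beta)}2 .$$
Comparing $\hat\beta$ with the minimizer of $D$ proves the lemma. ∎

*Proof of Theorem 1.* Some net point $\beta$ has $|\tau_\beta-\tau_0|\le w$. Within each of its cells, $\tau_0$ ranges over an interval of length at most $3w$, so $D(\beta)\le9L^2w^2$. Apply Lemma 2. ∎

### B Search Algorithms

**Mean of the update.** Fix a configuration and $|\beta|\le1$. Put $\delta=X^{\mathsf T}(\beta-\beta_0)=\tau_0-\tau_\beta$, so that $|\delta|\le2$. Let $p_k$ be the probability of being near and in cell $k$, and let a subscript $k$ denote conditioning on that event. Let $\psi^{(k)}\in\{\pm\psi_0,\pm\psi_1\}$ correspond to the cell's label $V$.

Suppose $N_k$ subjects of the batch are near and in cell $k$. Given $N_k$, their contribution to $mU(\beta)^{\mathsf T}(\beta-\beta_0)$ has mean $(N_k-1)_+\operatorname{Cov}_k(\delta,V)$. These covariances are bounded by Lemma 1, and $|E(N_k-1)_+-mp_k|\le1$. In both searches $K/m\le w^2$ and $h\le w^2$. Therefore
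$$E\,U(\beta)^{\mathsf T}(\beta-\beta_0)=\sum_kp_k\operatorname{Cov}_k\{\delta,\psi^{(k)}(\tau_0)\}+E\big[1(\text{far})\operatorname{sign}\{X^{\mathsf T}(\beta-\tilde\beta)\}\,\delta\big]+O(w^2). \tag{B1}$$

Let $\varphi$ be nondecreasing and $R$-Lipschitz. Comparing two independent copies gives $\operatorname{Cov}_k\{\tau_0,\varphi(\tau_0)\}\ge\operatorname{Var}_k\varphi(\tau_0)/R$. Also $|\operatorname{Cov}_k\{\tau_\beta,\varphi(\tau_0)\}|\le w\{\operatorname{Var}_k\varphi(\tau_0)\}^{1/2}$. Hence
$$\operatorname{Cov}_k\{\delta,\varphi(\tau_0)\}\ge\frac{\operatorname{Var}_k\varphi(\tau_0)}{2R}-\frac{Rw^2}2. \tag{B2}$$

**Lemma 3.** *Suppose a configuration, independent of the batches, satisfies*
$$E\,U(\beta)^{\mathsf T}(\beta-\beta_0)\ge cD(\beta)-O(w^2)\qquad\text{for all }|\beta|\le1. \tag{B3}$$
*Then with probability at least $0.95$ its run contains an iterate with $D\lesssim w^2$.*

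*Proof.* Given the covariates and entry times, the $V^{(i)}$ are independent with bounded means. Their variances are $O(m)$, by Lemma 1 and the choice of $m$. Thus $E|U(\beta)|^2\lesssim1$. By (6),
$$|\beta^{(j+1)}-\beta_0|^2\le|\beta^{(j)}-\beta_0|^2-2w^2U_j(\beta^{(j)})^{\mathsf T}(\beta^{(j)}-\beta_0)+w^4|U_j(\beta^{(j)})|^2.$$
Take expectations, sum over $j\le K^4$, and use (B3). This gives $K^{-4}\sum_jED(\beta^{(j)})\lesssim w^2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* In one of the two runs, $\psi^{(k)}=\pm\lambda_0$ is nondecreasing for every $k$, and no subject is far. Then (B1) and (B2) give (B3). The batches use $O(K^5/h)$ subjects, and there are $O(K^4)$ iterates. Apply Lemma 3, then Lemma 2 to the last third of the sample. Each evaluation of (3) costs $O(nd)$ operations. ∎

*Proof of Theorem 3.* If $w>\sigma$, every $\beta$ in the unit ball fits the sieve with $A=L^2/\sigma^2$. Assume $w\le\sigma$. We find a configuration satisfying (B3).

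*Step 1: the pilot.* We combine the perceptron argument of Novikoff (1962) with the compression bound of Littlestone and Warmuth (1986). Start from $\tilde\beta=0$. Whenever $|X_i^{\mathsf T}(\tilde\beta-\beta_0)|>\sigma$ for some $i\le N_0$, subtract $\sigma\operatorname{sign}\{X_i^{\mathsf T}(\tilde\beta-\beta_0)\}X_i$ from $\tilde\beta$. Each step lowers $|\tilde\beta-\beta_0|^2$ by more than $\sigma^2$. The process therefore stops within $J=\lfloor\sigma^{-2}\rfloor$ steps, at one of the listed pilots.

Call a subject *bad* if $|X^{\mathsf T}(\tilde\beta-\beta_0)|>\sigma$, and *good* otherwise. For the pilot just found, none of the first $N_0$ subjects is bad. Each of the at most $(2N_0+1)^J$ signed index sequences defines a pilot independent of at least $N_0-J$ of these subjects. So the probability that our pilot has $\operatorname{pr}(\text{bad})>w^2$ is at most
$$(2N_0+1)^J(1-w^2)^{N_0-J}\le0.01.$$
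Condition on a pilot with $\operatorname{pr}(\text{bad})\le w^2$.

*Step 2: the labels.* We have $\dot\psi_0=\dot\lambda_0$ and $\dot\psi_1=\ddot\lambda_0-2\lambda_0\dot\lambda_0$. By (A.3), both are bounded by $3L^2$ and are $5L^2$-Lipschitz. By (A.4),
$$\max(|\dot\psi_0|,|\dot\psi_1|)\ge1/(4L^2).$$
The interval $Z_l=[(l-3)\sigma,(l+5)\sigma]\cap[a,b]$ has length at most $8\sigma=1/(40L^4)$. Hence one of $\pm\psi_0,\pm\psi_1$ has derivative at least $1/(8L^2)$ throughout $Z_l$. Label block $l$ accordingly.

Extend that function linearly from $Z_l$ to a function $\varphi_l$ on $[a,b]$ with derivative in $[1/(8L^2),3L^2]$. If $Z_l$ is empty, use any label and let $\varphi_l$ be the identity.

*Step 3: the drift.* Consider a good near subject whose cell takes its label from block $l$. Then $\tau_\beta\in[l\sigma,(l+2)\sigma]$ and $|\delta|\le3\sigma$, so $\tau_0\in Z_l$. Replacing each $\psi^{(k)}$ in (B1) by the corresponding $\varphi_l$ therefore changes the sum by $O\{\operatorname{pr}(\text{bad})\}=O(w^2)$.

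Since $|\lambda_0(z)-\lambda_0(z')|\le8L^3|\varphi_l(z)-\varphi_l(z')|$, inequality (B2) bounds that sum below by
$$c\sum_kp_k\operatorname{Var}_k\lambda_0(\tau_0)-O(w^2).$$
A good far subject has $\operatorname{sign}\{X^{\mathsf T}(\beta-\tilde\beta)\}\delta\ge\sigma$. So the second term of (B1) is at least $\sigma\operatorname{pr}(\text{far})-O(w^2)$. Finally, predicting $\lambda_0(\tau_0)$ in each cell by its mean among near subjects gives
$$D(\beta)\le\sum_kp_k\operatorname{Var}_k\lambda_0(\tau_0)+L^2\operatorname{pr}(\text{far}).$$
These three bounds prove (B3).

The batches use $O(K^4h^{-3})$ subjects, and there are $K^{O(1)}$ iterates in all. Since $h\le K^{-2}$, we have $nh\ge MK^8$. This is enough both to supply the $N_0$ pilot subjects and to apply Lemma 2. Lemmas 3 and 2 finish the proof. ∎

### C Lower Bounds

We use the following consequence of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying input of every Boolean circuit that has exactly one, then NP = RP.

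**A linear system.** Take a circuit of NAND gates with exactly one satisfying input, and distinguish one input bit. Assign a Boolean variable to each wire. For a gate with inputs $y_1,y_2$ and output $y_3$, add a Boolean variable $y_4$ and the equation
$$y_1+y_2+2y_3-y_4=2.$$
This equation forces $y_3=\operatorname{NAND}(y_1,y_2)$ and determines $y_4$. Require the circuit output to equal $1$. Then add variables constrained to equal the distinguished bit, until their number is at least half of the total $d$, and $d$ is a sufficiently large square.

We obtain at most $d$ integer equations $\alpha_j^{\mathsf T}\omega=c_j$, with $\|\alpha_j\|_1\le5$ and $|c_j|\le2$. They have a unique solution $\omega^\circ\in\{0,1\}^d$. Put
$$\theta=d^{-1/2},\qquad\beta_0=\theta\omega^\circ .$$

**Two residuals with equal event probabilities.** Choose $r_1\in(0,1]$ so that $I=[z_*-4r_1,z_*+4r_1]\subset(a,b)$ and $\ddot\lambda_0/\ddot\lambda_0(z_*)\in[1/2,2]$ on $I$. Let $r_2\le r_1/4$ be a small positive constant, and put $u=z_*-r_2\theta$.

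On $I$, the difference $\lambda_0(z)-\lambda_0(z_*)$ has constant sign. In units of $|\ddot\lambda_0(z_*)|r_2^2\theta^2/2$, its absolute value is:

- between $1/2$ and $2$ at $u$;
- at most $2/9$ at $z_*+r_2\theta/3$;
- at least $9/2$ at $z_*+3r_2\theta$.

Since $h\le\theta^{16}$, for large $d$ the intermediate value theorem gives $v$ between the last two points with
$$\int_0^h\lambda_0(u+t)\,dt=\int_0^h\lambda_0(v+t)\,dt,\qquad r_2\theta\le v-u\le4r_2\theta. \tag{C1}$$
The difference of the integrands vanishes somewhere, and its derivative is at most $L(v-u)$ in absolute value. Thus
$$|\lambda_0(u+t)-\lambda_0(v+t)|\le L(v-u)h,\qquad0\le t\le h. \tag{C2}$$

**The design.** Let $Q$ give probability $1/3$ to each of three groups, with $j$ uniform in the last two. Write $s=\beta/\theta$, and let $\mathbf e_j$ be the $j$th unit vector.

| Group | $X$ | $T$ | $\tau_\beta$ |
|---|---|---|---|
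| Reference | $0$ | uniform on $I$ | $T$ |
| Variable $j$ | $(v-u)\theta^{-1}\mathbf e_j$ | $v$ | $v-(v-u)s_j$ |
| Equation $j$ | $r_1\alpha_j/7$ | $z_*+2r_1+r_1\theta c_j/7$ | $z_*+2r_1-r_1\theta(\alpha_j^{\mathsf T}s-c_j)/7$ |

The last two groups consist of atoms, each of mass at least $1/(3d)$. For $|\beta|\le1$, every atom has $|\tau_\beta-z_*|\le3r_1$. The equation atoms have $\tau_\beta\in[z_*+r_1,z_*+3r_1]$, where $|\dot\lambda_0|\ge c$. Conditions (A.1)–(A.2) hold for large $d$. The law $Q$ can be constructed without knowing $\omega^\circ$.

**Lemma 4.** *Let $|\beta|\le1$ and $\varepsilon=\min(\|s-\omega^\circ\|_\infty,1/20)$. Some atom satisfies*
$$|\lambda_0(\tau_\beta)-\lambda_0(\tau_0)|\ge c\varepsilon\theta^2-O(h).$$

*Proof.* Suppose some $s_j$ is at distance at least $\varepsilon$ from $\{0,1\}$. Linear interpolation at $u$ and $v$ has slope $O(h)$, by (C2). The interpolation error formula then gives, for $z\in I$ and some $\zeta\in I$,
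$$\lambda_0(z)-\lambda_0(v)=\tfrac12\ddot\lambda_0(\zeta)(z-u)(z-v)+O(h).$$
At variable atom $j$ we have $\tau_0\in\{u,v\}$, so $\lambda_0(\tau_0)=\lambda_0(v)+O(h)$. Also
$$|\tau_\beta-u|\,|\tau_\beta-v|=(v-u)^2|s_j|\,|1-s_j|\gtrsim\varepsilon\theta^2.$$
This proves the claim in the first case.

Otherwise $s$ rounds to a Boolean vector $\omega$ with $\|s-\omega\|_\infty<\varepsilon$, and necessarily $\omega\ne\omega^\circ$. Some equation is violated by $\omega$ by at least $1$, and hence by $s$ by at least $3/4$. Its atom has a hazard discrepancy of at least $c\theta$. ∎

*Proof of Theorem 4(a).* Suppose $\varepsilon\theta^2$ exceeds a large multiple of $w$, and take the atom from Lemma 4. Its cell lies in $I$ and contains reference subjects of total mass at least $cw$. Their hazards are within $Lw$ of $\lambda_0(\tau_\beta)$. No constant can approximate both their hazards and the atom's true hazard, so
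$$D(\beta)\gtrsim\min(w,1/d)\,\varepsilon^2\theta^4=\varepsilon^2d^2w^2 .$$
A fit therefore has $\varepsilon=O(1/d)$ or $\varepsilon=O(w/\theta^2)=O(d^{-3})$. For large $d$ it follows that $|\beta-\beta_0|\le\|s-\omega^\circ\|_\infty=\varepsilon=O(1/d)$. ∎

*Proof of Theorem 4(b) and (c).* We simulate a sample without knowing $\omega^\circ$. Draw $(X,T)$ from $Q$. Reference subjects have $\tau_0=T$ and equation subjects have $\tau_0=z_*+2r_1$, so their outcomes can be generated from the correct laws. For variable subjects, whose true residual is $u$ or $v$, always use $v$.

The Kullback–Leibler divergence between the outcome laws at $u$ and $v$ is
$$\int_0^hS_u(t)\,H\{\lambda_0(u+t),\lambda_0(v+t)\}\,dt,\qquad H(x,y)=x\log(x/y)-x+y.$$
Since $H(x,y)\le(x-y)^2/y$, (C2) bounds it by $L^3(v-u)^2h^3\le16L^3r_2^2h^3/d$. Under (7), the divergence for the whole sample is at most $16L^3r_2^2$. For small $r_2$, Pinsker's inequality puts the simulated and true samples within $0.01$ in total variation. If only $(X,T,\Delta)$ is recorded, their laws coincide by (C1), for every $n$.

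The numbers $z_*,u,v$ can be computed to any inverse-polynomial accuracy, and event times can be generated by thinning a Poisson process of rate $L$. Choose that accuracy small compared with $h\theta/n$. Rounding then adds $o(1)$ to the total variation distance and leaves the orders of the preceding bounds unchanged.

An algorithm as in (b), run on the simulated sample, thus achieves $|\hat\beta-\beta_0|\le1/4$ with probability at least $0.58$. On that event, average $\hat\beta_j/\theta$ over the at least $d/2$ copies of the distinguished bit. By the Cauchy–Schwarz inequality, the average is within $\sqrt2/4<1/2$ of the bit. Repetition and majority vote recover the bit with high probability. Doing this for each input bit finds the satisfying input, so NP = RP. ∎

*Proof of Theorem 5.* Here $w=d^{-4}$ and $h=d^{-11}$, so the conditions of Theorem 4 hold. B-splines are nonnegative, locally supported and sum to one. Hence $\mu=e^{g_\gamma}$ lies in $[1/L,L]$ and is $O(K)$-Lipschitz.

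Each summand of (2), divided by $h$, is $O(1/h)$ and has second moment $O(1/h)$. It is also $O(K/h)$-Lipschitz in $(\beta,\gamma)$, with the supremum norm on $\gamma$. A net of radius $hw^2/K$ has log-cardinality $O(d^4\log d)$, whereas $nhw^4=d^6$. By Bernstein's inequality, with probability tending to one,
$$\sup_{\beta,\gamma}|\ell_n-E\ell_n|/(nh)=O(w^2).$$

Relative to the true parameter, the loss in $E\ell_n/(nh)$ is
$$G(\beta,\gamma)=E\,\frac1h\int_0^hS_{\tau_0}(t)\,H\{\lambda_0(\tau_0+t),\mu(\tau_\beta+t)\}\,dt .$$
On $[1/L,L]^2$, $H(x,y)$ is comparable to $(x-y)^2$. Take $\gamma_k$ to be $\log\lambda_0$ at the point of $[a,b]$ nearest a knot of $B_k$. Then $\mu=\lambda_0+O(w)$ on $[a,b]$, so $G(\beta_0,\gamma)=O(w^2)$. Every $nhw^2$-approximate maximizer of (2) therefore has $G=O(w^2)$. Since $Kh\le w$, it also has
$$E\{\lambda_0(\tau_0)-\mu(\tau_\beta)\}^2=O(w^2)=O(d^{-8}). \tag{C3}$$

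Suppose $\|s-\omega^\circ\|_\infty\ge1/20$, and take the atom from Lemma 4. There are two possibilities.

- If $|\mu(\tau_\beta)-\lambda_0(\tau_0)|\gtrsim\theta^2$, the atom contributes at least $c\theta^4/d=cd^{-3}$ to (C3).
- Otherwise $|\mu(\tau_\beta)-\lambda_0(\tau_\beta)|\gtrsim\theta^2$. By the Lipschitz bound, this gap persists on a subinterval of $I$ of length at least $c\theta^2w$. The reference group then contributes at least $c\theta^6w=cd^{-7}$.

Both contradict (C3) for large $d$. With probability tending to one, every approximate maximizer thus satisfies $|\beta-\beta_0|<1/20$. An algorithm that finds one with probability at least $2/3$ would contradict Theorem 4(b). ∎
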